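# Exact Robustness Criterion and Pole Selection for the Hypothesizing Distributed Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hypothesizing Distributed Kalman Filter (HKF) removes the bias caused by a wrong hypothesis about the global measurement model by inverting a correction matrix. In this paper, we determine what this inversion does to the filter, assuming a regular plant matrix and positive definite process noise and measurement models. The HKF tolerates all sufficiently small time-variant model deviations if and only if every pole of the hypothesized Kalman filter is smaller in modulus than every pole of the plant. For stationary gains, separated spectra, and almost every constant deviation, the HKF selects the n smallest of the 2n plant and filter poles. If this selection splits a complex pair whose angle is an irrational multiple of π, the error is unbounded, however small the deviation. A modification at the controller makes the loss quadratic in small deviations without any condition on the poles.

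## 1. Introduction

Sensors that report to a controller over an unreliable network can protect their data by summarizing their whole measurement history in every packet. The Distributed Kalman Filter [2] does this with one vector per sensor and reproduces the central Kalman filter, provided that the sensors know which measurements will be fused (see also [5]). Under arbitrary packet losses, no message of bounded size is exactly optimal in general [6].

The HKF [3, 4] lets the sensors work with a hypothesis about the global measurement model. The receiver adds their vectors and multiplies the sum by the inverse of a correction matrix. Fischer, Reinhardt, and Hanebeck [1] included control inputs and placed this filter in a sequence-based control loop. They regard the corrected estimate as available for any hypothesis and as nearly optimal for a nearly correct one. As evidence, they cite a study in which deviations of 40 percent cost at most six percent in mean squared error (MSE).

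However, the correction matrix is propagated with the inverse plant matrix, so well-damped plant modes make it grow. We therefore ask: *can the correction matrix always be inverted, and which filter results when it is?* Our answer has three parts.

1. We give a necessary and sufficient condition for robustness against small time-variant deviations (Theorem 3.1). It holds for plants without stable modes, such as constant-velocity tracking models. For every plant matrix that has a stable mode and is not a multiple of the identity, it fails for some noise and sensor models.
2. For separated spectra, stationary gains, and almost every constant deviation, we identify the asymptotic filter (Theorem 4.1). The HKF trades slow filter poles for fast plant poles. Depending on the spectra, a vanishing deviation can leave a fixed loss, cause a loss that tends to infinity, or produce unbounded error bursts.
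3. We show that correcting only the slow plant modes restores robustness against small deviations, with unchanged sensors and packets (Theorem 3.2).

Our tools come from two lines of earlier work. The first is Luenberger's observer [7], which inverts the solution of a Sylvester equation. The correction matrix is a time-variant transformation of this kind, and it is known that sufficiently fast observer dynamics can keep such transformations injective [8]. The second is the description of subspace iterations and Riccati equations by invariant subspaces [9, 10], including the oscillation caused by a split complex pair. That the correction recursion is stable under our spectral inequality is elementary, and we claim no novelty for it. We are not aware of earlier statements of the converse, of the asymptotic behavior of the HKF when the inequality fails, or of the partial correction.

Sec. 2 recalls the filter. Sec. 3 treats time-variant deviations, and Sec. 4 treats constant deviations and packet losses. Sec. 5 concludes.

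## 2. Problem Formulation

We consider the plant and sensors

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y^i_k=C^i_kx_k+v^i_k ,$$

where $A\in\mathbb R^{n\times n}$ is regular. The noises are white, zero-mean, and Gaussian with covariances $\Xi\succ0$ and $\Theta^i_k\succ0$. The initial state is Gaussian with mean $\bar x_0$ and covariance $P_0\succ0$. All these variables are mutually independent, and the controller knows the applied inputs.

Summing over the sensors whose measurement of time $k$ enters the fusion gives

$$z_k=\sum_i (C^i_k)^\top(\Theta^i_k)^{-1}y^i_k=S_kx_k+\nu_k,\qquad S_k=\sum_i (C^i_k)^\top(\Theta^i_k)^{-1}C^i_k ,$$

where $\nu_k$ has covariance $S_k$. We call $S_k$ the *true model* and assume $S_k\succ0$. The central Kalman filter for these measurements has an error covariance $P^*_k\preceq S_k^{-1}$.

The sensors use a fixed *hypothesis* $Z\succ0$ in place of $S_k$ and compute

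$$P^-_k=AP_{k-1}A^\top+\Xi,\qquad P_k=\big((P_k^-)^{-1}+Z\big)^{-1},\qquad F_k=P_k(P_k^-)^{-1}A=(I-P_kZ)A. \tag{1}$$

By standard filtering theory [11], these matrices converge to limits $P^-\succ P\succ0$ and $F$, and the spectral radius satisfies $\rho(F)<1$. Hence, for every $r>\rho(F)$, the products $G_{t..k}=F_k\cdots F_{t+1}$, with $G_{k..k}=I$, are $O(r^{k-t})$ uniformly in $t\le k$.

The fused variables of the HKF in [1], initialized from prior estimates, obey

$$\begin{aligned}
x^f_k&=F_kx^f_{k-1}+P_kz_k, & x^f_0&=\bar x_0,\\
x^u_k&=F_k\big(x^u_{k-1}+\Delta_{k-1}A^{-1}Bu_{k-1}\big), & x^u_0&=0,\\
\Delta_k&=F_k\Delta_{k-1}A^{-1}+P_kS_k, & \Delta_0&=I,
\end{aligned}\tag{2}$$

and the estimate is $\hat x_k=\Delta_k^{-1}(x^f_k+x^u_k)$. This description includes lost and delayed packets. Predicting an outdated packet as in [1] amounts to omitting that sensor from $z_t$ and $S_t$ after the packet's time stamp.

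Let $E_k=S_k-Z$ be the deviation. Since $F_kA^{-1}+P_kZ=I$, we have

$$\Delta_k=I+\sum_{t=1}^kG_{t..k}P_tE_tA^{t-k}. \tag{3}$$

The vector $d_k=x^f_k+x^u_k-\Delta_kx_k$ satisfies

$$d_k=F_kd_{k-1}-F_k\Delta_{k-1}A^{-1}w_{k-1}+P_k\nu_k .$$

Thus the error $e_k=\hat x_k-x_k=\Delta_k^{-1}d_k$ does not depend on the inputs. We denote its covariance by $\Sigma_k$ and count it as infinite if $\Delta_k$ is singular. The term $P_k\nu_k$ is independent of the other terms, so that, in the spectral norm,

$$\operatorname{tr}\Sigma_k\ \ge\ \lambda_{\min}(P_kS_kP_k)\,\|\Delta_k^{-1}\|^2. \tag{4}$$

If $\Delta_{k-1}$ and $\Delta_k$ are regular, the HKF is an observer with

$$e_k=(I-L_kS_k)(Ae_{k-1}-w_{k-1})+L_k\nu_k,\qquad L_k=\Delta_k^{-1}P_k. \tag{5}$$

The problem is to determine the behavior of $\Delta_k^{-1}$ and $\Sigma_k$ when the hypothesis is not met.

## 3. Robustness Criterion

We call a model sequence *$\delta$-close* if $\|E_k\|\le\delta$ for all $k$, where always $0<\delta\le\lambda_{\min}(Z)/2$. Let $\alpha$ be the smallest modulus of an eigenvalue of $A$. Constants in this section may depend on $A,\Xi,Z,P_0$, but not on $k$ or on the model sequence.

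**Theorem 3.1.** *The following statements are equivalent.*

1. *$\rho(F)<\alpha$.*
2. *For some $\delta$, all correction matrices of all $\delta$-close sequences are regular.*
3. *There are $\delta_0,\kappa>0$ such that $\Sigma_k\preceq(1+\kappa\delta^2)P_k^*$ for all $k$ and all $\delta$-close sequences with $\delta\le\delta_0$.*

*If they fail, then for every $\delta$ there is a time at which $\delta$-close sequences produce arbitrarily large finite values of the MSE.*

**Proof.** That 1 implies 3 is the case $\Pi=I$ of Theorem 3.2 below. Clearly, 3 implies 2. It remains to assume $\rho(F)\ge\alpha$, to fix $\delta$, and to construct a singular $\Delta_k$.

We use the following fact. If $y$ has a nonzero component in the generalized eigenspace of a matrix $N$ for $\lambda\neq0$, then $\inf_{j\ge0}|\lambda|^{-j}\|N^jy\|>0$. Indeed, this component of $\lambda^{-j}N^jy$ is a polynomial in $j$ that vanishes for no $j\ge0$.

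Let $v_0$ be a real unit vector in the spectral subspace of $F$ for the eigenvalues of modulus $\rho(F)$. Choose a real unit vector $v$ with $\|v-v_0\|<\delta\lambda_{\min}(P)$ that has a nonzero component for an eigenvalue of $A$ of modulus $\alpha$. For unit vectors $q$, define

$$h_m(q)=\delta\sum_{j=0}^m\|A^{-j}v\|\,\|P(F^\top)^jq\| .$$

If $q^\top v_0\ne0$, then $q$ has a nonzero component for an eigenvalue of $F^\top$ of modulus $\rho(F)$. The terms of the sum are then bounded below by a positive multiple of $(\rho(F)/\alpha)^j\ge1$, so $h_m(q)\to\infty$. If $q^\top v_0=0$, then $|q^\top v|<\delta\lambda_{\min}(P)\le h_0(q)$.

The increasing open sets $\{q:h_m(q)>|q^\top v|\}$ therefore cover the unit sphere. By compactness, there is one $m$ with

$$h_m(q)>|q^\top v|\quad\text{for all unit vectors } q. \tag{6}$$

Now let $k>m$, put $E_t=0$ for $t<k-m$, and let $E_{k-m},\dots,E_k$ range over the symmetric matrices of norm at most $\delta$. For fixed $y$, the vectors $E_ty$ fill the ball of radius $\delta\|y\|$, as scaled reflections show. By (3), the attainable vectors $(\Delta_k-I)v$ form a compact convex set with support function

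$$\delta\sum_{j=0}^m\|A^{-j}v\|\,\|P_{k-j}G_{k-j..k}^\top q\| .$$

As $k\to\infty$, this function converges to $h_m$ uniformly on the sphere. By (6), the set contains $-v$ for large $k$, which gives $\Delta_kv=0$.

Finally, scale these deviations by $s\in[0,1]$. The correction matrix becomes $I+s(\Delta_k-I)$. As $s$ increases to the first zero of its determinant, the MSE is finite and tends to infinity by (4). ∎

The criterion leads to a complete list of the plants for which the HKF is always robust.

**Corollary 3.1.** *The inequality $\rho(F)<\alpha$ holds for all $\Xi,Z\succ0$ if and only if $\alpha\ge1$ or $A$ is a multiple of the identity.*

**Proof.** If $\alpha\ge1$, use $\rho(F)<1$. If $A=aI$, then $F=aP(P^-)^{-1}$, and the eigenvalues of $P(P^-)^{-1}$ lie in $(0,1)$.

For the converse, put $\Omega=P^-+Z^{-1}$ and $\bar F=AFA^{-1}$. From (1), we obtain $\bar F\Omega=AZ^{-1}$ and $\bar F\Omega\bar F^\top=A(Z^{-1}-P)A^\top$. Multiplying out gives the spectral factorization

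$$\Xi+(sI-A)Z^{-1}(s^{-1}I-A^\top)=(sI-\bar F)\,\Omega\,(s^{-1}I-\bar F^\top). \tag{7}$$

Choose $s\in(\alpha,1)$ and a real vector $q\neq0$ that is not an eigenvector of $A^\top$. Then $g=(sI-A^\top)q$ and $h=(s^{-1}I-A^\top)q$ are linearly independent, so some $Z\succ0$ satisfies $g^\top Z^{-1}h<0$. The vector $b=-(sI-A)Z^{-1}h$ has $q^\top b>0$, so some $\Xi\succ0$ satisfies $\Xi q=b$.

With these choices, the left side of (7) annihilates $q$. The last two factors on the right are regular. Hence $s>\alpha$ is an eigenvalue of $F$. ∎

The failure is caused by plant modes of modulus at most $\rho(F)$. These modes are stable, so the bias they cause can be predicted from the inputs with bounded error. Accordingly, let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than $\rho(F)$. We define the *partially corrected HKF* by

$$\begin{aligned}
\tilde\Delta_k&=I+F_k(\tilde\Delta_{k-1}-I)A^{-1}\Pi+P_kE_k\Pi, & \tilde\Delta_0&=I,\\
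m_k&=(I-\Pi)(Am_{k-1}+Bu_{k-1}), & m_0&=(I-\Pi)\bar x_0,\\
\tilde x^u_k&=F_k\big(\tilde x^u_{k-1}+\tilde\Delta_{k-1}A^{-1}Bu_{k-1}\big)-P_kE_km_k, & \tilde x^u_0&=0,
\end{aligned}\tag{8}$$

with the estimate $\tilde x_k=\tilde\Delta_k^{-1}(x^f_k+\tilde x^u_k)$. All of (8) runs at the controller. For $\Pi=I$, it is the original HKF.

**Theorem 3.2.** *For every system of Sec. 2, there are $\delta_0,\kappa>0$ such that, for all $\delta$-close sequences with $\delta\le\delta_0$ and all $k$, the matrix $\tilde\Delta_k$ is regular and*

$$\mathrm E\{(\tilde x_k-x_k)(\tilde x_k-x_k)^\top\}\preceq(1+\kappa\delta^2)P^*_k .$$

**Proof.** All bounds below are uniform in $k$, and random vectors are measured in the root-mean-square norm. Since $\rho(F)\rho(A^{-1}\Pi)<1$,

$$\tilde\Delta_k-I=\sum_{t=1}^kG_{t..k}P_tE_tA^{t-k}\Pi=O(\delta).$$

In particular, $\tilde\Delta_k^{-1}=I+O(\delta)$ for small $\delta$. Moreover, $\tilde\Delta_k=F_k\tilde\Delta_{k-1}A^{-1}+P_k(Z+E_k\Pi)$. Substitution shows that $\tilde d_k=x^f_k+\tilde x^u_k-\tilde\Delta_kx_k$ obeys

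$$\tilde d_k=F_k\tilde d_{k-1}-F_k\tilde\Delta_{k-1}A^{-1}w_{k-1}+P_k\nu_k+P_kE_k\big((I-\Pi)x_k-m_k\big). \tag{9}$$

The last bracket does not depend on the inputs. It is bounded because it is driven by the process noise through the stable matrix $(I-\Pi)A$.

We compare (9) with

$$\bar e_k=F_k\bar e_{k-1}-F_kA^{-1}w_{k-1}+P_k\nu_k,\qquad \bar e_0=\bar x_0-x_0. \tag{10}$$

The exponential decay of $G_{t..k}$ gives $\bar e_k=O(1)$ and $\tilde d_k=\bar e_k+O(\delta)$. Hence $\tilde x_k-x_k=\bar e_k+O(\delta)$.

The error $e^*_k$ of the central Kalman filter obeys (10) with $P^*_k$ and $F^*_k=(I-P^*_kS_k)A$ in place of $P_k$ and $F_k$. For $\eta=\delta/\lambda_{\min}(Z)$, we have $(1-\eta)Z\preceq S_k\preceq(1+\eta)Z$. Induction in (1) yields

$$(1+\eta)^{-1}P_k\preceq P_k^*\preceq(1-\eta)^{-1}P_k .$$

So $e_k^*=O(1)$, and the coefficients of the two recursions differ by $O(\delta)$. This gives $e^*_k=\bar e_k+O(\delta)$.

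The two estimates thus differ by $O(\delta)$. Neither error depends on the inputs, so we may set these to zero. The difference of the estimates is then a function of the measurements and is orthogonal to $e_k^*$. The MSE matrix of $\tilde x_k$ is therefore $P^*_k+O(\delta^2)$. Since $P_k^*$ is uniformly positive definite, the claim follows. ∎

## 4. Asymptotic Estimator

The deviations in the proof of Theorem 3.1 were chosen adversarially. We now consider a constant true model $S_k=S$ and stationary gains, i.e., $P_0=P$. This situation arises, for example, when the filter has settled under a correct hypothesis and the packets of one sensor stop arriving.

Throughout this section, the spectra are assumed to be *separated*. This means that the eigenvalues $a_1,\dots,a_n$ of $A$ and $f_1,\dots,f_n$ of $F$ are $2n$ distinct numbers, and that two of them have equal modulus only if they are complex conjugates. We list them together as

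$$|\mu_1|\le|\mu_2|\le\dots\le|\mu_{2n}| .$$

### 4.1. Closed Form of the Correction

Let $V$ and $U$ be eigenvector matrices of $A$ and $F$. Let $X$ be the unique solution of the Sylvester equation $X=FXA^{-1}+PS$. It is affine in $S$ and equals $I$ for $S=Z$. We call $S$ *nondegenerate* if all square minors of $U^{-1}(X-I)V$ and of $U^{-1}XV$ are nonzero.

**Lemma 4.1.** *Let $c$ be a real vector such that $U^{-1}Pc$ and $V^\top c$ have no zero entry. Then $S=Z+\varepsilon cc^\top$ is nondegenerate for all but finitely many $\varepsilon$. In particular, the nondegenerate models form an open dense set of full measure.*

**Proof.** For this $S$,

$$\big(U^{-1}(X-I)V\big)_{ij}=\varepsilon\,\frac{(U^{-1}Pc)_i\;a_j\,(V^\top c)_j}{a_j-f_i}.$$

Up to nonzero row and column factors, this is $\varepsilon$ times a Cauchy matrix, all of whose minors are nonzero. Each minor of size $l$ in the definition is therefore a polynomial in $\varepsilon$ of degree exactly $l$. Suitable vectors $c$ exist, so none of the minors vanishes identically as a polynomial in $S$. ∎

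Thus, a slightly misjudged variance of a single scalar sensor typically suffices.

The noise-free, input-free dynamics of the pair $(x_k,x_k^f)$ is given by

$$M=\begin{pmatrix}A&0\\PSA&F\end{pmatrix},\qquad\text{with eigenvector matrix}\qquad\begin{pmatrix}M_1\\M_2\end{pmatrix}=\begin{pmatrix}V&0\\XV&U\end{pmatrix}.$$

For a set $J$ of $n$ of the $2n$ eigenvalues, let $\mu_J$ be their product, and let $M_{1,J}$ and $M_{2,J}$ consist of the corresponding columns. Up to sign, $\det M_{2,J}$ is $\det U$ times a minor of $U^{-1}XV$, where the empty minor is one. For nondegenerate $S$, we can therefore define

$$T_J=M_{1,J}M_{2,J}^{-1}.$$

The invariant subspace of $M$ belonging to $J$ is $\{(T_Jy,y):y\in\mathbb C^n\}$.

**Lemma 4.2.** *For nondegenerate $S$, there are numbers $b_J\neq0$ with $b_{\bar J}=\overline{b_J}$ such that*

$$\det\Delta_k=(\det A)^{-k}\sum_Jb_J\mu_J^k,\qquad \Delta_k^{-1}=\frac{\sum_Jb_J\mu_J^k\,T_J}{\sum_Jb_J\mu_J^k}, \tag{11}$$

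*the latter whenever $\Delta_k$ is regular.*

**Proof.** Recursion (2) reads $M\binom{I}{\Delta_{k-1}}=\binom{I}{\Delta_k}A$. Hence,

$$\begin{pmatrix}I\\\Delta_k\end{pmatrix}A^kV=\begin{pmatrix}M_1\\M_2\end{pmatrix}\operatorname{diag}(a_1,\dots,a_n,f_1,\dots,f_n)^k\,D,\qquad D=\begin{pmatrix}I\\U^{-1}(\Delta_0-X)V\end{pmatrix}.$$

Multiply from the left by $(R\;\;I)$, with an arbitrary square matrix $R$. The Cauchy–Binet formula gives

$$\det(\Delta_k+R)\,(\det A)^k=\sum_Jb_J\mu_J^k\det(I+RT_J),\qquad b_J=\frac{\det M_{2,J}\det D_J}{\det V}, \tag{12}$$

where $D_J$ consists of the rows belonging to $J$. As $\Delta_0=I$, nondegeneracy gives $b_J\ne0$. The terms of order zero and one in $R$ yield (11).

Finally, $b_J$ is the determinant of the lower block of the spectral projection of $\binom{I}{\Delta_0}$ belonging to $J$. Since $M$ is real, $b_{\bar J}=\overline{b_J}$. ∎

### 4.2. Selection of Poles

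By (5) and (11), the gain of the HKF is an affine combination of $\binom{2n}{n}$ fixed gains. The largest products $\mu_J$ determine its long-run behavior.

**Theorem 4.1.** *Let the spectra be separated, $P_0=P$, and $S$ be nondegenerate. Let $T=T_J$ for $J=\{\mu_{n+1},\dots,\mu_{2n}\}$. Then exactly one of the following cases occurs.*

1. *$|\mu_n|<|\mu_{n+1}|$. Then $\Delta_k$ is regular for large $k$, and $\Delta_k^{-1}\to T$. The HKF converges to the observer with gain $TP$, whose poles are $\mu_1,\dots,\mu_n$. The covariance $\Sigma_k$ converges to the stationary error covariance $\Sigma(S)$ of this observer.*

2. *$\mu_n=\overline{\mu_{n+1}}$. Then $\operatorname{Im}T\ne0$. With $\omega=\arg\mu_{n+1}$ and $\theta_k=k\omega+\arg b_J$, there is an $r<1$ such that*
$$\Delta_k^{-1}=\frac{\cos\theta_k\operatorname{Re}T-\sin\theta_k\operatorname{Im}T+O(r^k)}{\cos\theta_k+O(r^k)} \tag{13}$$
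*whenever $\Delta_k$ is regular. If $\omega/\pi$ is irrational, then*
$$\limsup_{k\to\infty}\frac{\operatorname{tr}\Sigma_k}{k^2}>0\qquad\text{and}\qquad\lim_{K\to\infty}\frac1K\sum_{k=1}^K\operatorname{tr}\Sigma_k=\infty .$$

*If, in addition, $f_ia_j\neq1$ for all $i,j$, the same conclusions hold for almost every pair $(P_0,S)$, with a different constant phase in $\theta_k$.*

**Proof.** In the first case, $|\mu_J|$ strictly exceeds the modulus of every other product. So (11) gives eventual regularity and $\Delta_k^{-1}\to T$.

The kernel of $(I\;\;{-T})$ is the invariant subspace belonging to $J$. Therefore $(I\;\;{-T})M=N\,(I\;\;{-T})$ for a matrix $N$ that has the remaining eigenvalues $\mu_1,\dots,\mu_n$. The first block column shows that $N=(I-TPS)A$, which is the limit of the transition matrix in (5). Since $|\mu_n|\le\rho(F)<1$, this limit is stable, and the covariance recursion of (5) converges.

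In the second case, exactly two terms of (11) dominate, namely those of $J$ and $\bar J$. Their invariant subspaces differ, so $T\neq T_{\bar J}=\overline T$. The product $\mu_{n+2}\cdots\mu_{2n}$ is real. Dividing numerator and denominator by $2|b_J|\,(|\mu_{n+1}|\mu_{n+2}\cdots\mu_{2n})^k$ gives (13).

For irrational $\vartheta$ and any real $\beta$, infinitely many positive integers $k$ bring $k\vartheta-\beta$ within $3/k$ of an integer [12, Theorem 440]. Hence $|\cos\theta_k|\le3\pi/k$ infinitely often. Along these times, the norm of the numerator of (13) tends to $\|\operatorname{Im}T\|>0$, and the denominator is $O(1/k)$. The bound on the upper limit follows from (4).

The angles $\theta_k$ are also equidistributed modulo $2\pi$ [12, Theorem 445]. By (4) and (13), for every $\eta>0$, the lower limit of the time average is at least

$$\frac{\lambda_{\min}(PSP)}{2\pi}\int_{\{\theta\in[0,2\pi]\,:\,|\cos\theta|\ge\eta\}}\|\operatorname{Re}T-\tan\theta\,\operatorname{Im}T\|^2\,d\theta .$$

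This integral diverges as $\eta\to0$. General initial covariances are treated in Appendix A. ∎

Which case occurs does not depend on the size of the deviation. For $S=Z$, on the other hand, the HKF is the central Kalman filter. The next result shows that even the convergent case is discontinuous at $S=Z$ as soon as poles are exchanged.

**Corollary 4.1.** *In the first case of Theorem 4.1, assume $\rho(F)>\alpha$. Let $\mathcal A$ and $\mathcal F$ be the real invariant subspaces of $A$ and $F$ for their eigenvalues in $J$. Let $S\to Z$ through nondegenerate models.*

1. *If $\mathcal A\cap\mathcal F=\{0\}$, let $\Gamma$ be the projector onto $\mathcal A$ along $\mathcal F$. Then $\Sigma(S)$ tends to a limit $\Sigma^0\ne P$ that does not depend on the direction of approach, and*
$$\Sigma^0\succeq P+(I-\Gamma)(P^--P)(I-\Gamma)^\top .$$
2. *Otherwise, $\operatorname{tr}\Sigma(S)\ge\kappa\|S-Z\|^{-2}$ near $Z$, for some $\kappa>0$.*

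**Proof.** The dimensions of $\mathcal A$ and $\mathcal F$ add up to $n$, and $\rho(F)>\alpha$ implies $\mathcal F\neq\{0\}$. By the definition of $T$, we have $TXv=v$ on $\mathcal A$ and $Tv=0$ on $\mathcal F$. Also, $X-I=O(\|S-Z\|)$.

In the first situation, it follows that $T\to\Gamma\ne I$. The poles remain $\mu_1,\dots,\mu_n$, so $\Sigma(S)$ tends to the stationary covariance $\Sigma^0$ for the gain $\Gamma P$ and the model $Z$. Optimality of the Kalman filter gives $\Sigma^0\succeq P$. With $L=\Gamma PZ$, one step of (5) and completion of the square yield

$$\Sigma^0\succeq(I-L)P^-(I-L)^\top+LZ^{-1}L^\top=P+(I-\Gamma)(P^--P)(I-\Gamma)^\top .$$

In the second situation, a nonzero $v\in\mathcal A\cap\mathcal F$ satisfies $T(X-I)v=v$. Hence $\|T\|\ge\|X-I\|^{-1}$, and (4) applies. ∎

**Remark 4.1.** The second situation occurs for two uncoupled modes. Take $A=\operatorname{diag}(1,\tfrac14)$, $\Xi=2I-A^2$, and $Z=\tfrac12I$. Then $P=I$ and $F=\operatorname{diag}(\tfrac12,\tfrac18)$, and both subspaces equal the first axis. Here, the asymptotic error tends to infinity as the hypothesis becomes more accurate.

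### 4.3. Application

For reliable networks, [1] recommends using the sum of all sensor models as the hypothesis. We consider this choice with $P_0=P$. The packets of one sensor are lost independently with probability $p\in(0,1)$. The other sensors always get through and have the joint model $S\succ0$.

**Corollary 4.2.** *Let $A,\Xi,Z,S$ depend continuously on a parameter in an open interval. Suppose that, throughout the interval, the spectra are separated, $S$ is nondegenerate, and the second case of Theorem 4.1 holds. Suppose also that $\omega\in(0,\pi)$ is strictly monotone in the parameter. Then, for a dense $G_\delta$ set of parameters, the MSE averaged over the losses is unbounded in time for every $p\in(0,1)$.*

**Proof.** At any time after $k$, the newest packet of the lossy sensor has age $k$ with probability $(1-p)p^k$. The conditional error covariance is then $\Sigma_k$. So it suffices to show that $p^k\operatorname{tr}\Sigma_k$ is unbounded.

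The eigenvalues and the $b_J$ are continuous in the parameter. On a small compact subinterval, $\det\Delta_k$ is therefore a nonvanishing continuous multiple of $\cos\theta_k+O(r^k)$, with a uniform remainder. For all large $k$, the angle $\theta_k$ sweeps more than $2\pi$ on this subinterval, so $\det\Delta_k$ has a zero there.

Consequently, for each $m$, the parameters at which some $\Delta_k$ with $k\ge m$ has a singular value below $1/k!$ form an open dense set. By Baire's theorem, the intersection of these sets is dense. On it, (4) shows that $p^k\operatorname{tr}\Sigma_k$ is unbounded for every $p$. ∎

As an example, consider a position and a damped velocity, with $0<a<1$ and

$$A=\begin{pmatrix}1&1\\0&a\end{pmatrix},\qquad\Xi=\begin{pmatrix}1&1-a\\1-a&2-a^2\end{pmatrix}.$$

Three sensors measure the position, the velocity, and their sum, with variances $5/2$, $5$, and $5$. Then

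$$Z=\frac15\begin{pmatrix}3&1\\1&2\end{pmatrix},\qquad P=I,\qquad F=\frac15\begin{pmatrix}2&2-a\\-1&3a-1\end{pmatrix}.$$

The filter poles solve $5f^2-(1+3a)f+a=0$. For $a>a_*=(7-\sqrt{40})/9\approx0.075$, they are complex with modulus $\sqrt{a/5}$. For $a<a_*$, they are real and lie between $a$ and $1$. Three regimes result.

| Range | Behavior of the HKF |
|---|---|
| $1/5<a<1$ | Small deviations cause a loss of second order. |
| $a_*<a<1/5$ | The filter poles form a split pair, and (13) holds for nondegenerate $S$. |
| $0<a<a_*$ | For nondegenerate $S$, the slower filter pole is replaced by $a$. |

In the middle range, let the third sensor be the lossy one. Then $S=Z-cc^\top/5$ with $c=(1,1)^\top$.

This model is nondegenerate. Since $F$ has no real eigenvector, $U^{-1}y$ has no zero entry for any real $y\ne0$. The eigenvectors $(1,0)^\top$ and $(1,a-1)^\top$ of $A$ are not orthogonal to $c$, so the proof of Lemma 4.1 covers the minors of $U^{-1}(X-I)V$. A direct calculation gives $\det X=(7-3a)/(20-10a)\neq0$, which covers those of $U^{-1}XV$.

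Moreover, $2\cos2\omega=(1+3a)^2/(5a)-2$ is strictly monotone in this range. Hence Corollary 4.2 applies.

For $a=1/10$, the value $2\cos2\omega=69/50$ is not an algebraic integer, so $\omega/\pi$ is irrational. If the third sensor falls silent, the time-averaged MSE of the HKF is therefore infinite. This happens although the remaining two sensors measure the entire state at every step. The determinant of $\Delta_k$ changes sign already between the fourth and the fifth missing packet.

The partial correction removes this failure. Here, $\Pi=(1,0)^\top(1,\tfrac{10}9)$ and

$$\det\tilde\Delta_k=1-\frac15\sum_{j<k}g_j,\qquad g_j=(1,\tfrac{10}9)F^jc .$$

From $g_0=19/9$, $0<g_1<0.41$, and $g_{j+2}=0.26g_{j+1}-0.02g_j$, induction gives $|g_j|\le3^{-j}g_0$. Thus $\det\tilde\Delta_k>1/3$ for all $k$. Since $\tilde\Delta_k$ is bounded, (9) shows that the MSE is bounded uniformly over outages of any length.

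## 5. Conclusion

In this contribution, the robustness of the HKF against small deviations from its hypothesis was characterized by a single comparison of filter and plant poles. For separated spectra and generic constant deviations, we showed that the correction step selects the $n$ fastest poles of plant and filter. This explains both the success of the HKF for plants without stable modes and its possible failure for damped plants. Restricting the correction to the slow modes restores robustness at no cost in communication.

The guarantee for the partial correction is local in the deviation, and its admissible range remains to be quantified. Repeated poles and the size of the error for split pairs with rational $\omega/\pi$ are not covered by Sec. 4.

## Appendix A. Proof of Theorem 4.1 for General Initial Covariances

We remove the transient of the gains by a Floquet-type factorization, as known for Riccati difference equations [13]. Let $Q_k=P_k-P$ and $E=S-Z$. From (1),

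$$Q_k=F_kQ_{k-1}F^\top,\qquad F_k^{-1}=F^{-1}+Q_{k-1}A^\top Z .$$

Let $W$ solve $W=F^\top WF+A^\top ZF$, and put $H_k=I+Q_kW$. Then

$$F_k^{-1}H_kF=I+Q_{k-1}(A^\top ZF+F^\top WF)=H_{k-1}.$$

For almost every $P_0$, the matrix $H_0$, and hence every $H_k$, is regular. The matrices $N_k=H_k^{-1}Q_k$ satisfy

$$N_k=FN_{k-1}F^\top,\qquad H_k^{-1}=I-N_kW,\qquad H_k^{-1}P_k=P+N_k(I-WP).$$

In particular, $N_k\to0$ and $H_k\to I$ exponentially fast.

Since $f_ia_j\ne1$, the equation $Y=F^\top\big(Y+(I-WP)E\big)A$ has a unique solution, which is linear in $E$. Define

$$\Delta_k'=I+H_k^{-1}(\Delta_k-I)+N_kY .$$

Inserting $\Delta_k-I=F_k(\Delta_{k-1}-I)A^{-1}+P_kE$ gives

$$\Delta'_k=F\Delta'_{k-1}A^{-1}+PS,\qquad\Delta_0'=I+N_0Y .$$

Therefore (12) holds for $\Delta'_k$, with $\Delta_0'$ in the definition of $D$. The resulting coefficients $b_J$ are rational functions of $(P_0,S)$. They are nonzero for $P_0=P$ and nondegenerate $S$, and hence almost everywhere.

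Finally, $\Delta_k=H_k(\Delta'_k+R_k)$ with $R_k=-N_k(W+Y)$. We expand (12) around $R=R_k$ instead of $R=0$. For large $k$, this gives (11) for $\Delta_k$, with $b_J$ and $T_J$ replaced by

$$b_J\det H_k\,\det(I+R_kT_J)\qquad\text{and}\qquad T_J(I+R_kT_J)^{-1}H_k^{-1}.$$

These differ from $b_J$ and $T_J$ by exponentially small terms, and $P_k\to P$. The proof in Sec. 4.2 thus applies unchanged. ∎
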